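\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\x}{\mathbf{x}}
\newcommand{\bx}{\bar{\mathbf{x}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sa}{\mathsf{a}}
\newcommand{\step}[2]{\medskip\noindent\underline{#1) \textbf{\emph{#2}}}\ }
\newcommand{\topic}[1]{\smallskip\noindent$\star$ \underline{\emph{#1}}\ }

\begin{document}

\title{Phase retrieval with rank $d$ measurements -- exact \emph{descending} phase transitions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\centerline{\bf Abstract}\vspace{.1in}

A signal in $\R^{dn}$ is observed through $m\approx\alpha n$ Gaussian positive semidefinite measurements of rank $d$. Stojnic \cite{S1} bounded from below the least squares objective at a fixed overlap with the signal. He estimated the phase transition of descending algorithms as the ratio $\alpha$ at which these bounds become decreasing in the overlap. We analyze the objective itself. For all sufficiently large $d$, we prove that it is asymptotically strictly decreasing if and only if $\alpha\ge d$. The transition thus occurs at exactly one measurement per unknown. We also show that $\alpha=d$ is the sharp threshold for positivity of the objective for every $d\ge2$, and for recovery by an efficiently initialized descending algorithm for every $d\ge3$.

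\vspace{.15in}\noindent{\bf Index Terms: Phase retrieval; Rank $d$ measurements; Descending algorithms; Spin glasses.}

\section{Introduction}

Let $N=dn$, and let $A_1,\dots,A_m\in\R^{d\times N}$ be the blocks of a matrix $A$ with iid standard normal entries. A unit vector $\bx\in\R^N$ is to be recovered, up to sign, from the Euclidean norms
\[
y_i=|A_i\bx|,\qquad i=1,\dots,m .
\]
This is phase retrieval (PR) with the rank $d$ measurement matrices $A_i^TA_i$. The rank is fixed, $n\to\infty$, and
\[
\alpha=\lim m/n\in(0,\infty),\qquad \delta=\alpha/d=\lim m/N .
\]
We write whp for ``with probability tending to one''.

\subsection{The objective and its phase transitions}

For $0\le x\le\sqrt c$ put $r=\sqrt{c-x^2}$. The central object of \cite{S1} is
\begin{equation}\label{eq:xi}
\xi(c,x)=\min_{|\x|^2=c,\ \x\cdot\bx=x}\ \sum_{i=1}^m\big(y_i-|A_i\x|\big)^2,
\qquad f_{rp}(c,x)=\frac{\xi(c,x)}N .
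\end{equation}
Positivity of $f_{rp}(1,x)$ for $x<1$ expresses unique solvability. The criterion of \cite{S1} for the success of descending algorithms is that $f_{rp}(1,x)$ decreases in $x$. We call the objective \emph{funnel shaped} if for every $\epsilon>0$ there is $\epsilon'>0$ such that, whp,
\[
f_{rp}(1,x')\le f_{rp}(1,x)-\epsilon'\qquad\text{for all }x,x'\in[0,1]\text{ with }x'\ge x+\epsilon .
\]

\subsection{Relevant prior work}

\topic{Random duality theory (RDT):} Theorem 1 of \cite{S1} extends the rank one analysis of \cite{S2}. It uses Gordon's comparison \cite{Gor} to give
\begin{equation}\label{eq:rdt}
f_{rp}(c,x)\ge\big(\sqrt{\delta f_q}-r\big)_+^2-o(1),\qquad f_q=\E\big(|g|-|xg+rg'|\big)^2,
\end{equation}
where $g,g'$ are independent standard normal vectors in $\R^d$. Theorem 2 there is a lifted refinement. For $d=2$ and $c=1$, numerical evaluation shows that the plain bound is decreasing from $\alpha\approx2.79$ on, and that the lifted bound is decreasing at $\alpha=2.5$. Monotonicity of a lower bound does not imply monotonicity of $f_{rp}$, so these values are predictions. At $(c,x)=(1,0)$ the bound \eqref{eq:rdt} is positive only if $\alpha>d/(2\,\mathrm{Var}|g|)$. This number exceeds $d$, and is about $2.33$ for $d=2$. At $\alpha=d$ and $c=1$ the bound vanishes for all $x$, since the Hermite expansion of the even $1$-Lipschitz function $|g|$ gives $f_q\le r^2$.

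\topic{Exact asymptotics and landscapes:} For losses that depend on one projection per sample, Gordon's bound is tight under a stability condition \cite{Vil}. Variational formulas for perceptron free energies were recently obtained in \cite{OAI,CM}. Kac--Rice analyses of related landscapes appear in \cite{MS,MBB}. We know of no earlier determination of the range of $\alpha$ in which \eqref{eq:xi} is monotone, for any $d$.

\topic{Algorithms and initializers:} In real and complex PR, Bayes-optimal message passing needs $\alpha\approx1.13$ and $\alpha\approx2.03$ respectively, which is more than one measurement per real unknown \cite{Bar,Mai,CSX}. Spectral initializers are analyzed in \cite{LL,MM} and combined with message passing in \cite{MV}. For random projections of bounded rank, \cite{LGW} proves convergence of initialized gradient descent from $O(N\log^2N)$ measurements.

\subsection{Our contributions}

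\begin{itemize}
\item For every $d\ge2$ we make the solvability conclusion of Theorems 1 and 2 of \cite{S1} sharp. If $\alpha>d$, then $f_{rp}(c,x)$ is comparable to the squared distance to the signal. This fails if $\alpha<d$ (Theorem \ref{thm:solv}).

\item Our main result locates the descending transition. \emph{There is $d_0$ such that, for every $d\ge d_0$, the objective is funnel shaped if and only if $\alpha\ge d$} (Theorem \ref{thm:main}). The theorem includes a lower bound that stays positive at $\alpha=d$, where \eqref{eq:rdt} is zero. We do not compute $d_0$.

\item A funnel shape does not exclude local minima of the loss within a set of fixed overlap. We therefore treat algorithms separately. For every $d\ge3$ and $\alpha>d$, a descending algorithm with an efficient initializer converges quadratically to $\pm\bx$ (Theorem \ref{thm:alg}).
\end{itemize}

\section{Analysis of $\xi(c,x)$: solvability}

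By rotational invariance we take $\bx=e_1$. Write $A_i=[\bar z_i,B_i]$ and $A=[\bar z,B]$, so that $y_i=|\bar z_i|$. Fix $K=K(d,\alpha)$ such that $\|A\|^2\le KN$ whp. In this section constants may depend on $d$ and $\alpha$.

\begin{theorem}\label{thm:solv}
Let $d\ge2$.

(a) If $\alpha>d$, there is $c_1>0$ such that, whp, for all $c\ge0$ and $0\le x\le\sqrt c$,
\[
c_1(1+c-2x)\le f_{rp}(c,x)\le K(1+c-2x).
\]

(b) If $\alpha<d$ and $r_0>0$ is small enough, then whp $f_{rp}(1,x)=0$ for some $x$ with $r\in[r_0/2,3r_0/2]$.
\end{theorem}

\begin{proof}
(a) The upper bound follows from $|\x-\bx|^2=1+c-2x$. For the lower bound, consider pairs of unit vectors $e,e'$ that lie in a common two-dimensional subspace with $\bx$. These pairs have an $\epsilon$-net of size $(C/\epsilon)^{N+1}$. For a fixed pair with $e\cdot e'=s$, the variable $A_ie\cdot A_ie'$ is distributed as $\frac{1+s}2\chi_d^2-\frac{1-s}2\tilde\chi_d^2$, with independent terms. Its density is therefore bounded, and
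\[
\mathbb P\Big(\sum_i|A_ie\cdot A_ie'|\le3KN\epsilon\Big)\le(C\epsilon)^m .
\]
Moving both vectors by $\epsilon$ changes the sum by at most $2KN\epsilon$. Since $\delta>1$, a union bound applies for a small fixed $\epsilon$. Taking $e,e'$ along $\x\mp\bx$ gives, whp,
\begin{equation}\label{eq:sharp}
\mathsf L(\x):=\frac1N\sum_i\big||A_i\x|^2-y_i^2\big|\ \ge\ c_2\,|\x-\bx|\,|\x+\bx|\qquad\text{for all }\x .
\end{equation}
At the minimizer in \eqref{eq:xi}, Cauchy--Schwarz gives $\mathsf L\le\sqrt{Kf_{rp}}\,(1+\sqrt c)$. As $|\x+\bx|\ge\sqrt{1+c}$, part (a) follows.

(b) Put $\x(w)=(\sqrt{1-|w|^2},w)$, $\mathsf R(w)^2=N^{-1}\sum_i(y_i-|A_i\x(w)|)^2$ and $c_3=(1-\sqrt\delta)/8$. Choose a unit vector $u$ with $\bar z_i^TB_iu=0$ for all $i$, as a function of the rows $\bar z_i^TB_i$. Then $|A_i\x(r_0u)|^2=(1-r_0^2)y_i^2+r_0^2\chi^2_{d-1}$, with independent chi-squares. By the law of large numbers and dominated convergence, $\mathsf R(r_0u)$ has a limit that is $o(r_0)$. Hence whp the minimum of $\mathsf R(w)+c_3|w-r_0u|$ over $|w-r_0u|\le r_0/2$ is attained at an interior point $w$. We show that $\mathsf R(w)=0$.

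Suppose not. Write $A_i\x(w)=\rho_i\mathsf e_i$ with $\rho_i\ge0$ and $|\mathsf e_i|=1$, and put $g_i=(y_i-\rho_i)\mathsf e_i$. The function $(N^{-1}\sum_i|y_i\mathsf e_i-A_i\x(\cdot)|^2)^{1/2}$ majorizes $\mathsf R$, equals it at $w$, and is smooth there. Its gradient at $w$ thus has norm at most $c_3$, which gives
\[
|B^Tg|\le(c_3+Cr_0)\sqrt N\,|g| .
\]
Fix a small $\epsilon$. We have $|\mathsf e_i-\bar z_i/y_i|\le2|A_i(\x(w)-\bx)|/y_i$. For small $r_0$ this is at most $\epsilon$ outside a set $J$ of at most $\epsilon m$ indices. So $g$ is within $\epsilon|g|$ of the subspace $V_J$ of vectors whose $i$-th block is parallel to $\bar z_i$ for $i\notin J$. For fixed $J$ this subspace is independent of $B$ and has dimension at most $(1+\epsilon d)m$. The least singular value of $B^T$ on $V_J$ is then at least $4c_3\sqrt N$, except with probability $e^{-c_3^2N}$. For small $\epsilon$, a union bound over $J$ yields $|B^Tg|\ge3c_3\sqrt N|g|$. This is a contradiction when $r_0$ is small.
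\end{proof}

\section{Beyond lifted RDT: the shape of $\xi(1,x)$}

From now on $c=1$, so $r=\sqrt{1-x^2}$.

\begin{theorem}\label{thm:main}
There is an absolute constant $d_0$ with the following property. Let $d\ge d_0$, $\alpha\ge d$ and $\epsilon>0$. Then whp, for all $0\le x<x'\le1$,
\begin{align}
f_{rp}(1,x)&\ge10^{-5}\,\frac\alpha d\,(1-x^2)^3-\epsilon,\label{eq:low}\\
f_{rp}(1,x')&\le\sqrt{\frac{1-x'^2}{1-x^2}}\;f_{rp}(1,x)+\epsilon .\label{eq:mono}
\end{align}
Consequently, for $d\ge d_0$, the objective is funnel shaped if and only if $\alpha\ge d$.
\end{theorem}

The last sentence follows from \eqref{eq:low}, \eqref{eq:mono} and Theorem \ref{thm:solv}(b). The two inequalities are proved in five steps. The downward slope of the objective is proportional to $x\sa^2+T$, where $\sa$ is the root mean square residual and $T$ is a correlation term. Both are described by one diffusion, which depends on an unknown overlap distribution. We show that $T\ge-o_d(1)\,xr^3\sa$ for \emph{every} overlap distribution. A comparison with a spherical spin glass gives $\sa\ge r^3/300$, and this fixes the sign of the slope.

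\step{1}{Reduction to a single block:}
Fix $x\in(0,1)$ and put $t_0=x^2$. In this section $\bar z$ denotes one standard normal vector in $\R^d$, and $y=|\bar z|$. Let $\zeta$ be a nonnegative nondecreasing step function on $[t_0,1]$. Given $y$, let $F$ be the Cole--Hopf solution of the Parisi equation
\[
\partial_tF+\tfrac12\big(\Delta F+\zeta|\nabla F|^2\big)=0,\qquad F(1,z)=-\tfrac12(y-|z|)^2 .
\]
As in \cite{AC}, we associate with it the diffusion $dX_t=\zeta\nabla F(t,X_t)\,dt+d\mathsf B_t$, $X_{t_0}=x\bar z$, where $\mathsf B$ is an independent Brownian motion in $\R^d$. Put
\[
\psi(z)=(y-|z|)\Big(\frac{z\cdot\bar z}{|z|}-xy\Big).
\]
Let $\Upsilon$ be a power series with nonnegative coefficients and $\Upsilon(2)<\infty$. Define
\[
\Phi_\zeta=\E F(t_0,x\bar z),\quad \sa_\zeta^2=\E(y-|X_1|)^2,\quad T_\zeta=\E\psi(X_1),\quad
\Psi_\zeta=\frac12\int_0^1\zeta(x^2+r^2s)\Upsilon'(s)\,ds .
\]

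These numbers have finite dimensional counterparts. Let $S$ be the unit sphere of $\R^{N-1}$ with its uniform probability measure, and put $U_i(u)=-\frac12(y_i-|x\bar z_i+rB_iu|)^2$. Let $\mathcal G,\mathcal G_1,\mathcal G_2,\dots$ be independent centered Gaussian fields on $S$, where $\mathcal G$ has covariance $\Upsilon(u\cdot u')$ and $\mathcal G_p$ has covariance $(u\cdot u')^p$. Let $w_p$ be iid uniform on $[1,2]$. For $\beta>0$ and integers $0\le l,v\le m$, set
\[
\mathcal Z_{l,v}=\int_S\exp\Big(\beta\sum_{i\le l}U_i+\beta\sqrt v\,\mathcal G+N^{2/5}\sum_p2^{-p}w_p\mathcal G_p\Big)du ,
\]
and let $\langle\cdot\rangle$ be the corresponding Gibbs average. The last term changes $\E\log\mathcal Z_{l,v}$ by $O(N^{4/5})$. The function $(-2\sum_iU_i)^{1/2}$ is $\|A\|$-Lipschitz, and a cap of radius $\epsilon$ has measure at least $(\epsilon/3)^N$. Hence
\begin{equation}\label{eq:zero}
\lim_{\beta\to\infty}\limsup_{N\to\infty}\Big|\frac{\E\log\mathcal Z_{m,0}}{\beta N}+\frac12\E f_{rp}(1,x)\Big|=0 .
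\end{equation}
Take a fresh block $[\bar z,B_0]$ and a fresh copy $\mathcal G'$ of $\mathcal G$. Put $z=x\bar z+rB_0u$ and $U=-\frac12(y-|z|)^2$. With expectations conditional on $w$, define
\[
\Phi=\frac{\E\log\langle e^{\beta U}\rangle}\beta,\quad
\sa^2=\E\frac{\langle-2Ue^{\beta U}\rangle}{\langle e^{\beta U}\rangle},\quad
T=\E\frac{\langle\psi(z)e^{\beta U}\rangle}{\langle e^{\beta U}\rangle},\quad
\Psi=\frac{\E\log\langle e^{\beta\mathcal G'}\rangle}\beta .
\]

\begin{lemma}\label{lem:transfer}
Fix $d,x,\beta,\Upsilon$. The distance from $(\Phi,\sa,T,\Psi)$ to the set of all $(\Phi_\zeta,\sa_\zeta,T_\zeta,\Psi_\zeta)$ tends to zero on average over $w$, uniformly in $l$ and $v$.
\end{lemma}

\begin{proof}
This is the standard cavity argument. We use three facts from \cite{Pan}.

(i) If $\E|\log\mathcal Z-\E\log\mathcal Z|=o(N^{4/5})$ uniformly in $w_p\in[0,3]$, then the overlaps of independent Gibbs samples asymptotically satisfy the Ghirlanda--Guerra identities, on average over $w$. This is Theorem 3.2 there; its proof applies to any configuration space with constant self-overlap.

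(ii) An overlap array that satisfies these identities is nonnegative. Off the diagonal, its law is a weak limit of the laws of the arrays of finite Ruelle cascades (Theorems 2.13, 2.16 and 2.17).

(iii) On a finite cascade, expected log-partition functions are given by the Cole--Hopf recursion (Theorem 2.9).

Jensen's inequality and Chebyshev's association inequality give
\begin{equation}\label{eq:ui}
\beta\langle U\rangle\le\log\langle e^{\beta U}\rangle\le0,\qquad
\frac{\langle-Ue^{\beta U}\rangle}{\langle e^{\beta U}\rangle}\le\langle-U\rangle .
\end{equation}
Also $|\psi|\le y^2-2U$, and $\langle U\rangle$ has bounded moments. By the first bound, Efron--Stein over the blocks, and Gaussian concentration for the fields, $\mathrm{Var}\log\mathcal Z_{l,v}=O(N)$. So (i) applies.

Suppose the lemma fails. The four numbers are bounded. So along a subsequence we can choose $l,v,w$ such that the distance stays bounded below, while the overlap array converges to one as in (ii). Take approximating cascades, with independent Gaussian noise at the leaves to bring the self-overlap to one. Given $\bar z$, the three averages $\langle e^{\beta U}\rangle$, $\langle Ue^{\beta U}\rangle$ and $\langle\psi e^{\beta U}\rangle$ are bounded. Their joint moments are expectations of continuous functions of finitely many overlaps. They therefore have the same limiting joint law along the subsequence and along the cascades. By the uniform integrability in \eqref{eq:ui}, the limits of $\Phi,\sa,T$ agree too. The same argument applies to $\Psi$ after truncating $\mathcal G'$.

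For a cascade put $\zeta(x^2+r^2s)=\beta\,\mathbb P(u\cdot u'\le s)$. Then (iii) gives $\Phi=\Phi_\zeta$ and $\Psi=\Psi_\zeta$. Differentiating the recursion in its terminal condition gives an expectation under the tilted Gaussian kernels, which are the transition kernels of $X$. Hence $\sa=\sa_\zeta$ and $T=T_\zeta$. This contradicts the choice of the subsequence.
\end{proof}

\step{2}{Handling the single block:}
We need estimates that are uniform in $\zeta$. Put $k^2=d-1$, $\tau=1-t$, and
\[
\Lambda_t=1+\int_t^1\zeta\,ds,\qquad \nu=\frac\zeta\Lambda,\qquad
\Gamma_t=1+\int_t^1s\,\zeta\,ds=t\Lambda_t+\int_t^1\Lambda_s\,ds .
\]
Since $\zeta$ is nondecreasing, $\Lambda$ is concave, and for $s\ge t$
\begin{equation}\label{eq:conc}
\nu\le\frac1\tau,\qquad \frac{1-s}\tau\le\ell_s:=\frac{\Lambda_s}{\Lambda_t}\le1,\qquad \frac\Lambda2\le\Gamma\le\Lambda .
\end{equation}
Up to a function of $t$, we have $F=-|z|^2/(2\Lambda)+\tilde F(t,z/\Lambda)$, where
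\[
\partial_t\tilde F+\frac{\Delta\tilde F+\zeta|\nabla\tilde F|^2}{2\Lambda^2}=0,\qquad \tilde F(1,z)=y|z| .
\]
Each Cole--Hopf step keeps $\tilde F$ radial, convex and $y$-Lipschitz, and $\tilde F$ is smooth in $z$ for $t<1$. With $\rho=|z|$ and $Q=\rho^2$, we may thus write $\nabla F=h(t,Q)z$, and the functions $H=\Lambda h$ and $G=1+H$ satisfy
\begin{equation}\label{eq:convex}
0\le\rho G\le y,\qquad G+2QG_Q\ge0,\qquad G(1,Q)=y/\rho .
\end{equation}
Differentiating the Parisi equation gives
\begin{equation}\label{eq:G}
\mathcal NG:=\partial_tG+(d+2)G_Q+2QG_{QQ}+\nu(G-1)(G+2QG_Q)=0 .
\end{equation}
We write $Q_t,\rho_t,h_t$ for values along $X$. By Girsanov's theorem $X$ avoids the origin. For a scalar Brownian motion $W$,
\begin{equation}\label{eq:Q}
dQ_t=(d+2\nu QH)\,dt+2\rho\,dW .
\end{equation}
Let $\mathcal L$ be the generator of $Q_t$. The next lemma plays the role of Amos' bounds for ratios of Bessel functions \cite{Amos}.

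\begin{lemma}\label{lem:barrier}
For each $t<1$ and $Q>0$ there is $j\in[d-1,d+2]$ such that $H=Z/D$, where
\[
Z=y^2-Q-j\tau,\qquad D\ge Q+j\tau,\qquad \Big|\frac{D_0}D-1\Big|\le2|H|,\qquad D_0:=2\Big(Q+j\int_t^1\ell_s\,ds\Big).
\]
\end{lemma}

\begin{proof}
For $j>0$, let $G^j(t,Q)$ be the unique $\gamma>0$ with
\begin{equation}\label{eq:impl}
Q\gamma^2+j\int_t^1\gamma_s^2\,ds=y^2,\qquad \frac1{\gamma_s}=1-\ell_s+\frac{\ell_s}\gamma .
\end{equation}
We have $\dot\gamma_s=-\nu\gamma_s(\gamma_s-1)$. Relation \eqref{eq:impl} is preserved along the curve $\frac d{ds}(Q_s\gamma_s^2)=j\gamma_s^2$, that is, $\dot Q_s=j+2\nu Q_s(\gamma_s-1)$. So $G^j(s,Q_s)=\gamma_s$ on this curve. Differentiating in $s$ gives
\[
\mathcal NG^j=(d+2-j)G^j_Q+2QG^j_{QQ}.
\]
Now regard $Q$ as a function of $\gamma$ in \eqref{eq:impl}. Put $\vartheta_s=(1-\ell_s)\gamma_s\in[0,1]$ and $I_i=j\int_t^1(1-\vartheta_s^i)(\gamma_s/\gamma)^2ds$ for $i=1,2$. Then $\gamma Q'=-2(Q+I_1)$, $\gamma^2Q''=6(Q+I_2)$ and $I_2\le2I_1$. Therefore $G^j_Q<0$, and
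\[
\frac{2QG^j_{QQ}}{|G^j_Q|}=\frac{3Q(Q+I_2)}{(Q+I_1)^2}\in[0,3].
\]
It follows that $\mathcal NG^{d-1}\le0\le\mathcal NG^{d+2}$.

By \eqref{eq:G}, the function $E=\rho(G-G^j)$ satisfies
\[
(\partial_t+\mathcal L+V)E=-\rho\,\mathcal NG^j,\qquad V=\nu(G^j+2QG^j_Q)-\frac{k^2}{2Q}\le\frac{\nu y}\rho-\frac{k^2}{2\rho^2}.
\]
Given $y$ and $\zeta$, the potential $V$ is bounded above. Also $|E|\le y$, and $E$ vanishes at $t=1$. So $e^{\int V}E$ is a bounded submartingale for $j=d-1$, and a bounded supermartingale for $j=d+2$. This proves $G^{d+2}\le G\le G^{d-1}$. Hence $G=G^j$ at $(t,Q)$ for some $j\in[d-1,d+2]$.

Subtract $Q+j\tau$ from both sides of \eqref{eq:impl}, with $\gamma=G$. This gives $Z=HD$, where
\[
D=Q(G+1)+j\int_t^1\frac{\gamma_s^2-1}{G-1}\,ds,\qquad \frac{\gamma_s^2-1}{G-1}=\ell_s\frac{\gamma_s}G(\gamma_s+1).
\]
The integrand increases with $\ell_s$, and the integral equals $\tau$ when $\ell_s=(1-s)/\tau$. So $D\ge Q+j\tau\ge D_0/2$. Since $\gamma_s$ lies between $1$ and $G$, the ratio $D_0/D$ lies between $G$ and $1/G$. These two facts give the last claim for $|H|\ge1/2$ and $|H|\le1/2$ respectively.
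\end{proof}

From here to the end of step 4, $V=O(\epsilon)$ means that for each $p$ there are $C_p,d_p$ such that $\|V\|_{L^p}\le C_p\epsilon$ for all $d\ge d_p$, \emph{uniformly in $x$, $\zeta$ and $t$}. Such bounds multiply, by H\"older's inequality. Only finitely many $p$ are used, and $C$ denotes an absolute constant. Define
\[
\omega_t=\frac{\rho_t}{\sqrt t},\qquad \eta=\frac{y^2-k^2}{2y},\qquad Y_t=\frac{y^2-Q_t-k^2\tau}{2y}.
\]
Then $\omega_{t_0}=y$ and $Y_{t_0}=r^2\eta$. Also $y^2-d=O(\sqrt d)$, $1/y=O(d^{-1/2})$, $\eta=O(1)$, and $\E\eta^2=\frac12+\frac1{4(d-2)}$.

\begin{lemma}\label{lem:est}
We have $Y_t=O(r)$, $\omega_t-y=O(r)$ and $1/\omega_t=O(d^{-1/2})$. Moreover,
\begin{equation}\label{eq:lin}
\Gamma_t\,y\,h_t=Y_t+O(r/\sqrt d),
\end{equation}
and at $t=t_0$ the error is $O(r^2/\sqrt d)$.
\end{lemma}

\begin{proof}
By \eqref{eq:Q},
\begin{equation}\label{eq:Y}
dY_t=-\frac{1+2\nu QH}{2y}\,dt-\frac\rho y\,dW .
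\end{equation}
Lemma \ref{lem:barrier} gives $QH=\vartheta Z$ with $\vartheta\in[0,1]$, and $|Z-2yY|\le3\tau$. So the drift is $-2\nu\vartheta Y$ plus a term of modulus at most $3/y$. Also $\rho^2/y^2\le1+2|Y|/y$. It\^o's formula and Young's inequality give
\[
\frac d{dt}\E Y^{2p}\le C_p\big(r^{-2}\,\E Y^{2p}+r^{2p-2}\big).
\]
The time interval has length $r^2$, so $Y_t=O(r)$ and $Z=O(r\sqrt d)$.

The identity
\begin{equation}\label{eq:id}
Q_t-ty^2=2y(\tau\eta-Y_t)
\end{equation}
now gives $\omega_t-y=O(r)$ for $t\ge1/2$. If $t\le1/2$, then $r^2\ge1/2$ and $|\nu QH|\le2|Z|=O(\sqrt d)$. By \eqref{eq:Q} and the Burkholder--Davis--Gundy inequality, $\mathsf q=\sup_{s\le t}\|Q_s\|_p$ satisfies $\mathsf q\le C_p(td+\sqrt{t\mathsf q})$. Thus $Q_t=O(td)$. Using \eqref{eq:Q} again, and $Q_{t_0}=t_0y^2$, we get $Q_t-ty^2=O(t\sqrt d)$. So $\omega_t-y=O(r)$ in this case too.

For the negative moments, note that the drift in \eqref{eq:Q} is at least $d/2$ when $Q\le y^2/8$. Indeed, if $H<0$ there, then $j\tau>7Q$, and $H\ge-1$ gives $2\nu QH\ge-2j/7$. Put $\Omega=\min(y^2,d)/8$, $v=\Omega t/Q$ and $\phi=(v-1)_+^p$ with $p\ge3$. Where $v>1$,
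\[
t\Omega\,(\partial_t+\mathcal L)\phi\le pv^2(v-1)^{p-2}\Big[2(p-1)v-\Big(\frac{3d}8-4\Big)(v-1)\Big].
\]
For large $d$ the right side is at most $C_p-\phi$, as one sees by separating $v\le2$ from $v>2$. Since $\phi=0$ at time $t_0$, we get $\E[\phi\,|\,y]\le C_p$ at all times. This proves $1/\omega_t=O(d^{-1/2})$.

Finally, $D\ge\min(\omega_t^2,k^2)$, so $H=O(r/\sqrt d)$. Lemma \ref{lem:barrier} gives $|HD_0-Z|\le2|HZ|$, and $D_0=2y^2\Gamma/\Lambda+O(\sqrt d)$. Hence $2y^2\Gamma h=2yY+O(r)$, which is \eqref{eq:lin}. At $t_0$ we have $Z=O(r^2\sqrt d)$, and the same computation gains a factor $r$.
\end{proof}

Put $a_t=\rho_th_t$, so that $a_1=y-\rho_1$. The process $\nabla F(t,X_t)=h_tX_t$ is a martingale of modulus $|a_t|$. In particular $\|a_t\|_2\le\sa_\zeta$.

\step{3}{Bounding the objective from below:}
We replace the blocks, one at a time, by a Gaussian field whose maximum is known.

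\begin{lemma}\label{lem:low}
For all large $d$, all $\alpha\ge d$ and all $x\in(0,1)$, we have $\liminf_N\sqrt{\E\xi(1,x)/m}>r^3/300$.
\end{lemma}

\begin{proof}
By It\^o's formula, $d(\sqrt t\rho_t)=\frac12(\omega_t+k^2/\omega_t)dt+\sqrt t(\zeta a_t\,dt+dW)$. Since $\frac12(y+k^2/y)=y-\eta$, integration gives
\begin{equation}\label{eq:a1}
a_1=r^2\eta-\int_{t_0}^1\sqrt t\,(\zeta a_t\,dt+dW)-\mathcal R,\qquad
\mathcal R=\frac12\int_{t_0}^1(\omega_t-y)\Big(1-\frac{k^2}{y\omega_t}\Big)dt .
\end{equation}
By Lemma \ref{lem:est}, $\|\mathcal R\|_2\le\varrho:=Cr^3/\sqrt d$. It\^o's formula for $F$ gives $-\Phi_\zeta=\frac12\E a_1^2+\frac12\int\zeta\,\E a_t^2\,dt$.

Set
\[
L(v)=7-v^2,\qquad P(v)=\int_0^vL^{-2},\qquad I=\int_0^1L^{-1},\qquad \Xi(s)=s+\frac{r^2}2(1-s)^2 .
\]
We link $s\in[0,1]$ and $t$ by $t=x^2+r^2s=\Xi'(s)$. For $\kappa>0$ consider the martingale
\[
b_t=\kappa\sqrt{P(r^2/2)}\,\frac\eta{\|\eta\|_2}-\frac\kappa r\int_{t_0}^t\frac{\sqrt{t'}}{L(\Xi)}\,dW_{t'} ,
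\]
for which $\E b_t^2=\kappa^2P(\Xi(s))$. By $\E\eta^2\ge1/2$ and Cauchy--Schwarz,
\[
\E\Big[b_1\Big(r^2\eta-\int\sqrt t\,dW\Big)\Big]\ge\kappa r\Big(\sqrt{\tfrac{r^2}2P(\tfrac{r^2}2)}+\int_{r^2/2}^1L^{-1}\Big)\ge\kappa rI .
\]
Now use \eqref{eq:a1}, $\frac12a_1^2\ge a_1b_1-\frac12b_1^2$, and $\frac12a_t^2-\sqrt t\,a_tb_t\ge-\frac12tb_t^2$. For every $\zeta$ we obtain
\begin{equation}\label{eq:dual}
\Phi_\zeta-\Psi_\zeta\le-\kappa rI+\tfrac12\kappa^2P(1)+\kappa\sqrt{P(1)}\,\varrho ,
\end{equation}
where $\Upsilon=\kappa^2r^2\Upsilon_0$ and $\Upsilon_0(s)=\int_0^s\Xi'P(\Xi)$. This series is admissible, because $\Xi$ and $P$ have nonnegative coefficients and $\Xi(2)<\sqrt7$.

The increment $\beta^{-1}\E(\log\mathcal Z_{l+1,m-l-1}-\log\mathcal Z_{l,m-l})$ is the $w$-average of $\Phi-\Psi$ for the Gibbs measure of $\mathcal Z_{l,m-l-1}$. By Lemma \ref{lem:transfer}, it is at most the right side of \eqref{eq:dual} plus $o(1)$. Sum over $l$, bound $\beta^{-1}\E\log\mathcal Z_{0,m}$ by $\sqrt m\,\E\max\mathcal G+o(N)$, and apply \eqref{eq:zero}. As $\delta\ge1$, this gives
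\begin{equation}\label{eq:interp}
\liminf_N\frac{\E\xi(1,x)}{2m}\ge\kappa r(I-\mathrm{GS})-\tfrac12\kappa^2P(1)-\kappa\sqrt{P(1)}\,\varrho .
\end{equation}
Here $\mathrm{GS}$ is the limit of $N^{-1/2}$ times the expected maximum of a field on $S$ with covariance $\Upsilon_0$.

The zero temperature Parisi formula \cite[Theorem 1]{CS} (see also \cite{JT}) implies that, for every positive, concave, nonincreasing $C^1$ function $\lambda$ on $[0,1]$,
\[
2\,\mathrm{GS}\le\Upsilon_0'(0)\lambda(0)+\int_0^1\Upsilon_0''\lambda+\int_0^1\frac1\lambda .
\]
(By rotational invariance, the linear part of the field is an external field of squared strength $\Upsilon_0'(0)$.) Choose $\lambda(s)=L(s)+\frac{r^2}3(1-s)^3$. It is admissible, since $\lambda'=-2\Xi$. After integration by parts, the first two terms equal
\[
L(1)P(1)+\int_{r^2/2}^12vP(v)\,dv\le\int_0^1LP'=I .
\]
Since $L\le7$ and $\lambda\le22/3$, the third term is at most $I-r^2/616$. So $I-\mathrm{GS}\ge r^2/1232$. Optimizing $\kappa$ in \eqref{eq:interp} and using $P(1)\le1/36$, we find $\liminf\sqrt{\E\xi/m}\ge6r^3/1232-\varrho$. This exceeds $r^3/300$ for large $d$.
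\end{proof}

\step{4}{Bounding the slope:}
The factors $x$ and $r^3$ below are what make the argument work near the two ends of the overlap range.

\begin{lemma}\label{lem:slope}
For every $\varepsilon>0$ and all $d\ge d(\varepsilon)$, we have $T_\zeta\ge-\varepsilon\,xr^3\sa_\zeta$ for all $x\in(0,1)$ and all $\zeta$.
\end{lemma}

\begin{proof}
Write $\sa=\sa_\zeta$, $\Gamma_*=\Gamma_{t_0}$ and $\hat a_t=a_t/\sqrt t=\omega_th_t$. Since $h_tX_t$ is a martingale, $\E[h_1X_1\cdot\bar z]=x\,\E[y^2h_{t_0}]$. Hence
\begin{equation}\label{eq:T}
T_\zeta/x=\E\big[y(\hat a_{t_0}-\hat a_1)\big].
\end{equation}
Equation \eqref{eq:G} gives $(\partial_t+\mathcal L)(\rho h)=\frac{k^2}{2Q}\rho h$. So $\hat a_t$ is the sum of a square integrable martingale and the time integral of the drift
\begin{equation}\label{eq:drift}
\frac{\hat a_t}{2t}\Big(\frac{k^2}{\omega_t^2}-1\Big)=-\hat a_t\,\frac{y(\eta-Y_t)}{t^2\omega_t^2}.
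\end{equation}
Fix $\theta\in(0,1/8)$, and put $t_1=\max(t_0,\theta)$ and $t_2=1-\theta r^2$. Constants in $O_\theta$ may depend on $\theta$.

\smallskip\emph{Linearization on $[t_0,t_2]$.} On this interval \eqref{eq:conc} gives $\Gamma_t\ge\theta\Gamma_*/2$ and $\zeta/\Gamma\le2/(\theta r^2)$. By \eqref{eq:Y} and Lemma \ref{lem:est},
\[
dY_t=\Big(-\frac{t\zeta}{\Gamma}Y_t+O_\theta\big(\tfrac1{r\sqrt d}\big)\Big)dt-\Big(\sqrt t+O\big(\tfrac r{\sqrt d}\big)\Big)dW .
\]
Since $\Gamma'=-t\zeta$, the leading drift cancels in $d(Y/\Gamma)$. Together with \eqref{eq:lin}, this shows that each of $Y_t/\Gamma_t$, $yh_t$ and $\hat a_t$ equals
\begin{equation}\label{eq:M}
M_t+O_\theta\Big(\frac r{\Gamma_*\sqrt d}\Big),\qquad M_t=\frac{r^2\eta}{\Gamma_*}-\int_{t_0}^t\frac{\sqrt s}{\Gamma_s}\,dW_s .
\end{equation}
Up to a factor $1+O(1/d)$, the second moment of $M_t$ is $\pi_t=r^4/(2\Gamma_*^2)+\int_{t_0}^ts\Gamma_s^{-2}ds$. We have
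\begin{equation}\label{eq:pi}
\frac{1-2x^2+t^2}{2\Gamma_*^2}\le\pi_t\le\frac{1-2x^2+t^2}{2\Gamma_*\Gamma_t}.
\end{equation}
The lower bound holds because $\Gamma$ is nonincreasing. For the upper bound, $\Gamma_s$ is a concave function of $s^2/2$, so it lies above its chord. The integral of the inverse square of an affine function is the length of the interval divided by the product of the end values.

At $t_2$, \eqref{eq:M} and the lower bound give $\|a_{t_2}\|_2\ge r/(2\Gamma_*)$ for large $d$. Therefore
\begin{equation}\label{eq:scale}
r/\Gamma_*\le2\sa .
\end{equation}

\emph{The interval $[t_1,1]$.} We have $y^2/\omega_t^2=1+O(r/\sqrt d)$ and $\|\hat a_t\|_2\le\sa/\sqrt t$. So \eqref{eq:drift} gives
\[
\E\big[y(\hat a_{t_1}-\hat a_1)\big]=\int_{t_1}^1\E\big[\hat a_t(\eta-Y_t)\big]\frac{dt}{t^2}+O_\theta\big(r^3\sa/\sqrt d\big).
\]
For all $t\ge t_1$,
\[
\E[\hat a_t\eta]=\frac{r^2}{2\Gamma_*}+O_\theta\big(r\sa/\sqrt d\big).
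\]
At $t=t_1$ this follows from the last claim of Lemma \ref{lem:est} if $t_1=t_0$. If $t_1=\theta$, it follows from \eqref{eq:M}, since then $r^2\ge7/8$. For later times, the left side has derivative $O_\theta(\sa/\sqrt d)$ by \eqref{eq:drift}.

For $t\le t_2$, \eqref{eq:M} and \eqref{eq:scale} give $\E[\hat a_tY_t]=\Gamma_t\pi_t+O_\theta(r\sa/\sqrt d)$. For $t\ge t_2$ we use $|\E[\hat a_tY_t]|\le Cr\sa$, on an interval of length $\theta r^2$. The upper bound in \eqref{eq:pi} now yields
\begin{equation}\label{eq:late}
\E\big[y(\hat a_{t_1}-\hat a_1)\big]\ge\frac1{2\Gamma_*}\int_{t_1}^1\frac{x^2-t^2}{t^2}\,dt-\Big(C\theta+\frac{C_\theta}{\sqrt d}\Big)r^3\sa .
\end{equation}
The integral equals $(1-t_1)(x^2/t_1-1)$. It vanishes if $x^2\ge\theta$.

\smallskip\emph{The interval $[t_0,\theta]$, when $x^2<\theta$.} Write
\begin{equation}\label{eq:early}
\E\big[y(\hat a_{t_0}-\hat a_\theta)\big]=\E\big[yh_\theta(y-\omega_\theta)\big]+\E\big[y^2(h_{t_0}-h_\theta)\big].
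\end{equation}
By \eqref{eq:id}, $y-\omega_\theta=(Y_\theta-(1-\theta)\eta)/\theta+O_\theta(d^{-1/2})$. By \eqref{eq:conc}, $\Gamma_\theta\ge(1-C\theta^2)\Gamma_*$. So by \eqref{eq:M} and the lower bound in \eqref{eq:pi}, the first term equals, up to $O_\theta(\sa/\sqrt d)$,
\begin{equation}\label{eq:first}
\frac1\theta\Big(\Gamma_\theta\pi_\theta-\frac{(1-\theta)r^2}{2\Gamma_*}\Big)\ge\frac1{2\Gamma_*}\Big(1-\frac{x^2}\theta-C\theta\Big).
\end{equation}

For the second term we bound $\mathsf p=G_Q$ from below. For $t\le1/2$ we have $\nu\le2$. There Lemma \ref{lem:barrier} gives $G\le\bar G:=1+2y^2/k^2$, and \eqref{eq:convex} gives $-\mathsf p\le\bar G/(2Q)$. As $\mathsf p$ is continuous up to $Q=0$, it is bounded below. Differentiating \eqref{eq:G} gives
\[
\partial_t\mathsf p+(d+4+2\nu QH)\mathsf p_Q+2Q\mathsf p_{QQ}+\nu(G+2Q\mathsf p+3H)\mathsf p=0 .
\]
Start the corresponding diffusion $\tilde Q$ at a point with $t\le1/4$ and $\mathsf p<0$. Stop it when $\mathsf p$ vanishes or at time $1/2$. Until then the potential is at most $8\bar G$. The drift is at least $d+4-4\tilde Q$. So $\tilde Q$ dominates the squared norm of a $(d+4)$-dimensional Ornstein--Uhlenbeck process of rate $2$ started at zero, and $\E[1/\tilde Q_{1/2}]\le C/d$. The Feynman--Kac formula gives
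\[
-\mathsf p(t,Q)\le C\bar Ge^{4\bar G}/d\qquad(t\le1/4).
\]
By \eqref{eq:G}, $(\partial_t+\mathcal L)h=-\zeta h^2-2\mathsf p/\Lambda$. Also $\Lambda_t\ge\frac78\Gamma_*$ for $t\le\theta$, and $\E[y^2\bar Ge^{4\bar G}]\le Cd$ for large $d$. Hence the second term in \eqref{eq:early} is at least $-C\theta/\Gamma_*$.

Add this to \eqref{eq:late} and \eqref{eq:first}. The terms $1-x^2/\theta$ cancel up to a multiple of $\theta$. By \eqref{eq:T} and \eqref{eq:scale} we get, for every $x$,
\[
T_\zeta/x\ge-\big(C\theta+C_\theta/\sqrt d\big)r^3\sa .
\]
Choose $\theta$ small and then $d$ large.
\end{proof}

\step{5}{Completing the proof of Theorem \ref{thm:main}:}
Choose $d_0$ so that Lemma \ref{lem:low} holds, and Lemma \ref{lem:slope} holds with $\varepsilon=1/600$. Put $e_N(x)=\E f_{rp}(1,x)$. The function $\sqrt{f_{rp}(1,x)}$ is $2N^{-1/2}$-Lipschitz in $A$, and $\|A\|N^{-1/2}$-Lipschitz in $\arccos x$. So the $e_N$ are uniformly Lipschitz in $\arccos x$, and $\sup_x|f_{rp}(1,x)-e_N(x)|\to0$ in probability. Lemma \ref{lem:low} then gives \eqref{eq:low}. For \eqref{eq:mono}, it suffices to show that $e(x)/r$ is nonincreasing for every subsequential limit $e$ of $e_N$.

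Let $\mathcal F_N(x)=\E\log\mathcal Z_{m,0}/(\beta N)$. At fixed $u$ we have $\partial_xz=(\bar z-xz)/r^2$, and so
\[
r^2\,\partial_xU=\psi(z)+x(y-|z|)^2 .
\]
By symmetry among the blocks,
\[
r^2\mathcal F_N'(x)=\frac mN\,\E_w\big[T+x\sa^2\big],
\]
where $T$ and $\sa$ refer to the Gibbs measure of $\mathcal Z_{m-1,0}$. By the same symmetry, $m\sa^2$ is the expected Gibbs average of the full sum of squares. Hence $\sa^2\ge\E\xi(1,x)/m$ for every $w$, and Lemma \ref{lem:low} gives $\sa\ge r^3/300$ for large $N$. By Lemmas \ref{lem:transfer} and \ref{lem:slope},
\[
\E_wT\ge-\frac{xr^3}{600}\,\E_w\sa-o(1)\ge-\frac x2\,\E_w\sa^2-o(1).
\]
Thus $r^2\mathcal F_N'(x)\ge\frac x2e_N(x)-o(1)$ for every $x\in(0,1)$ and every $\beta$. By \eqref{eq:ui}, $\mathcal F_N'$ is uniformly bounded on compact subintervals of $(0,1)$. Integrate over such an interval, let $N\to\infty$, and then let $\beta\to\infty$ using \eqref{eq:zero}. This gives $e'\le-xe/r^2$ almost everywhere, which is $(e/r)'\le0$. \qed

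\section{Algorithmic implementation}

We use the prox-linear descent of Duchi and Ruan \cite{DR} on the loss $\mathsf L$ of \eqref{eq:sharp}. With $K=\|A\|^2/N$, one step solves the convex program
\begin{equation}\label{eq:prox}
\x^+=\arg\min_v\ \frac1N\sum_i\Big||A_i\x|^2+2A_i\x\cdot A_i(v-\x)-y_i^2\Big|+K|v-\x|^2 .
\end{equation}
The initializer follows the scheme of \cite{MM,MV}: a spectral estimate is refined by message passing. The new ingredient is inequality \eqref{eq:J}, which holds from rank three on.

\begin{theorem}\label{thm:alg}
Let $d\ge3$ and $\alpha>d$. From $A$ and the $y_i$, using one leading eigenvector and a number of matrix--vector products depending only on $d$ and $\alpha$, one can compute $\x^{(0)}$ with the following property. Whp, the iterates of \eqref{eq:prox} satisfy
\[
\mathsf L(\x^{(l+1)})\le\mathsf L(\x^{(l)}),\qquad \min_\pm|\x^{(l)}\pm\bx|\le2^{-2^l}\qquad\text{for all }l\ge0 .
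\]
\end{theorem}

By Theorem \ref{thm:solv}(b), the data do not determine $\pm\bx$ when $\alpha<d$. So this threshold is sharp.

\begin{proof}
\emph{Descent.} The objective in \eqref{eq:prox} lies between $\mathsf L(v)$ and $\mathsf L(v)+2K|v-\x|^2$. So $\mathsf L(\x^+)\le\mathsf L(\x)$, and by \eqref{eq:sharp}
\[
c_2\min_\pm|\x^+\pm\bx|\le\mathsf L(\x^+)\le2K\min_\pm|\x\pm\bx|^2 .
\]
It therefore suffices to compute $\pm\bx$ to an arbitrarily small constant accuracy.

\emph{State evolution.} Let $\mathsf g_t(p,y)\in\R^d$ be odd and uniformly Lipschitz in $p\in\R^d$. Consider
\begin{equation}\label{eq:amp}
p^t=Av^t-g^{t-1},\qquad g_i^t=\mathsf g_t(p_i^t,y_i),\qquad v^{t+1}=N^{-1}A^Tg^t-\mathsf c_tv^t ,
\end{equation}
with $g^{-1}=0$ and $v^0=e_1+\sigma e_2$. Condition on the $\bar z_i$ and apply \cite[Theorem 1]{BMN} to $B$, replacing the first coordinate of each $v^t$ inductively by its limit. The conclusion is as follows. For pseudo-Lipschitz averages, the blocks $(\bar z_i,p_i^0,\dots,p_i^t)$ behave like $(\bar z,P_0,\dots,P_t)$. Here $P_t=\mu_t\bar z+Z_t$, and the $Z_t$ are centered Gaussian, independent of $\bar z\sim\mathcal N(0,I_d)$, with covariances $C_{st}I_d$. In probability, $v^t\cdot\bx\to\mu_t$ and $v^s\cdot v^t\to\mu_s\mu_t+C_{st}$. With $\mathsf g_t$ evaluated at $(P_t,|\bar z|)$, the constants are
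\[
\mathsf c_t=\delta\,\E\,\mathrm{div}\,\mathsf g_t,\qquad \mu_{t+1}=\delta\,\E[\bar z\cdot\mathsf g_t]-\mathsf c_t\mu_t,\qquad C_{s+1,t+1}=\delta\,\E[\mathsf g_s\cdot\mathsf g_t].
\]

\emph{Spectral start.} The vector $v^0$ is not available to the algorithm, so we show how to replace it. Truncating, centering and rescaling $(y^2/d-1)/(2\delta)$ gives a bounded function $\varphi(y)$ with
\[
\inf\varphi>-1,\qquad\E\varphi=0,\qquad\delta\,\E[\varphi y^2]=1,\qquad \lambda:=\delta d\,\E\varphi^2<1 .
\]
(Without truncation, $\lambda=1/(2\delta)$.) Take $\mathsf g_t=\varphi(y)p$ and $\sigma^2=\delta\,\E[\varphi^2y^2]/(1-\lambda)$. Then $\mathsf c_t=0$, $\mu_t=1$ and $C_{tt}=\sigma^2$ for all $t$. The limits of $|v^{t+1}-v^t|^2$ and $N^{-1}|p^{t+1}-p^t|^2$ decay like $\lambda^t$. So, with errors that vanish as $N\to\infty$ and then $t\to\infty$,
\[
p_i^t\approx\frac{A_iv^t}{1+\varphi(y_i)}\ \text{ in mean square},\qquad \mathsf Dv^t\approx v^t,
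\]
where $\mathsf D=N^{-1}\sum_i\mathsf t(y_i)A_i^TA_i$ and $\mathsf t=\varphi/(1+\varphi)$.

The second largest eigenvalue of $\mathsf D$ is at most $\max_{u\in S}N^{-1}\sum_i\mathsf t(y_i)|B_iu|^2$. By Gordon's comparison \cite{Gor}, this is at most $o(1)$ plus the maximum of $N^{-1}\sum_i\mathsf t(y_i)|z_i|^2$ over $|z-g|^2\le N$, with $g$ standard normal. A Lagrange multiplier $1/s$ bounds the latter by
\[
\frac1s+\delta d\,\E\frac{\mathsf t}{1-s\mathsf t}+o(1),\qquad 0<s<1/\sup\mathsf t .
\]
At $s=1$ the limit equals $1$ and has derivative $\lambda-1<0$. So the second eigenvalue is whp below a constant smaller than $1$. Consequently $v^t\approx\pm v$, where $v$ is a leading eigenvector of $\mathsf D$ of norm $\sqrt{1+\sigma^2}$.

The algorithm continues \eqref{eq:amp} from $v$ and $p_i=A_iv/(1+\varphi(y_i))$. Any fixed number of further steps is an odd Lipschitz map of this pair. Letting $t\to\infty$, we see that these steps obey state evolution from $(\mu,C)=(1,\sigma^2)$, up to a global sign.

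\emph{Amplification.} At a given step put $\gamma=\mu_t^2/C_{tt}$, $q=\gamma/(1+\gamma)$, $\bar q=1-q$ and $\mathsf m=\E[\bar z\,|\,P_t]$. Then $\mathsf m\sim\mathcal N(0,qI_d)$, and $\bar z\sim\mathcal N(\mathsf m,\bar qI_d)$ given $\mathsf m$. Gaussian integration by parts gives $\mu_{t+1}=\delta\,\E[\mathsf g_t\cdot(\bar z-\mathsf m)]/\bar q$. For $\mathsf g=\E[\bar z-\mathsf m\,|\,\mathsf m,y]$, the next value of $\gamma$ is thus $\delta J/\bar q$, where $J=\E|\mathsf g|^2/\bar q$. We claim that
\begin{equation}\label{eq:J}
J\ge q\qquad\text{for }d\ge3 .
\end{equation}
Granting this, an odd Lipschitz approximation of $\mathsf g$ in $L^2$ multiplies $\gamma$ by at least $\sqrt\delta>1$. After boundedly many steps the normalized iterate has the required accuracy.

To prove \eqref{eq:J}, let $\varsigma=(\bar z-\mathsf m)\cdot\mathsf m/|\mathsf m|$, so that $|\mathsf g|=|\E[\varsigma\,|\,\mathsf m,y]|$. Given $\mathsf m$, we have $\mathrm{Cov}(\varsigma,y^2)=2\bar q|\mathsf m|$ and $\mathrm{Var}(y^2)=4\bar q|\mathsf m|^2+2d\bar q^2$. Linear regression on $y^2$, followed by Jensen's inequality in $|\mathsf m|^{-2}$, gives
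\[
1-J\le\E\frac{d\bar q}{2|\mathsf m|^2+d\bar q}\le\frac{d\bar q}{2(d-2)q+d\bar q}.
\]
This is at most $\bar q$ when $d\ge4$.

For $d=3$ put $\kappa=y|\mathsf m|/\bar q$. Given $\mathsf m$ and $y$, the cosine of the angle between $\bar z$ and $\mathsf m$ has density proportional to $e^{\kappa s}$ on $[-1,1]$. Its variance is $\kappa^{-2}-\sinh^{-2}\kappa$. Since $\mathrm{Var}\,\varsigma=\bar q$,
\[
1-J=\bar q\,\E\Big[|\mathsf m|^{-2}\Big(1-\frac{\kappa^2}{\sinh^2\kappa}\Big)\Big].
\]
The law of $y$ given $\mathsf m$ has density $e^{-|\mathsf m|^2/(2\bar q)}\sinh(\kappa)/\kappa$ with respect to its law at $\mathsf m=0$. So $\E[\kappa/\sinh\kappa\,|\,\mathsf m]=e^{-|\mathsf m|^2/(2\bar q)}$. By Jensen's inequality,
\[
1-J\le\bar q\,\E\big[|\mathsf m|^{-2}\big(1-e^{-|\mathsf m|^2/\bar q}\big)\big]=\frac{\bar q}q\Big(1-\sqrt{\frac{1-q}{1+q}}\Big)\le\bar q .\qedhere
\]
\end{proof}

\section{Conclusion}

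Three thresholds of PR with rank $d$ measurements lie at $\alpha=d$. These are the thresholds for positivity of the objective ($d\ge2$), for recovery by an efficiently initialized descending algorithm ($d\ge3$), and for the funnel shape that defines the descending transition in \cite{S1} ($d\ge d_0$).

The least admissible $d_0$ remains open. In particular, we have not located the funnel transition for $d=2$, the case evaluated numerically in \cite{S1}. Theorem \ref{thm:main} concerns $c=1$, the case on which \cite{S1} focuses, and leaves the joint dependence on $c$ and $x$ for further work.

\end{document}
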